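# Depth Extends the Memory of Random Recurrent Arithmetic Circuits by a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

For almost all weights, deep Recurrent Arithmetic Circuits have a combinatorially larger Start-End separation rank than shallow ones. A rank, however, does not say how long a dependency survives. We determine this time for typical networks. Consider $L$ layers of $R$ channels, with random orthogonal weights that are shared across time and with Gaussian inputs. We prove that a shallow network forgets the start of its input after order $R$ time-steps, whereas a network of any fixed depth $L\ge2$ forgets it after
$$\tfrac{L-1}{2}R\log R+\big(\chi_{L-1}+o(1)\big)R\sqrt{\log R}$$
time-steps, in distribution, where $\chi_{L-1}$ is a Brownian last passage time. The transition is a cutoff. After a shorter delay, the normalized class score is asymptotically orthogonal to every function of bounded separation rank. After a longer delay, it is asymptotically separable. Depth therefore lengthens the memory of a typical network by an unbounded factor at a fixed parameter budget, and this factor is logarithmic.

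# 1 Introduction

Experiments suggest that the upper layers of a recurrent network retain information for longer than the lower ones [1]. Ziv [2], extending joint work with Levine, Sharir and Shashua [3], studied this effect in Recurrent Arithmetic Circuits (RACs). Their measure is the Start-End separation rank, the least number of products $g(\text{Start})\,g'(\text{End})$ that sum to the output. For almost all weights, it is at most the width at depth one and combinatorially large at depth two. Later work expressed this advantage in terms of entanglement [4], and proved further benefits of depth for linear and bilinear recurrences [5].

These results concern what a network can represent exactly. A rank counts a dependency of size $1$ and a dependency of size $e^{-T}$ alike. The experiments of [2] measure something else: they insert a delay into the input of an orthogonal network, and find the longest delay it can bridge. Putting the two sides of that work together raises a question: *across how long a delay does a typical deep RAC remember its Start?*

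We answer this question for random orthogonal weights and a delay filled with random inputs. The first layer remembers for order $R$ time-steps, and each further layer adds $\frac12R\log R$. The reason is that a layer cannot begin to forget until the trace of the Start in the layer below has decayed to $1/R$.

The rest of this section gives the necessary background. Section 2 defines the memory span, states our results and sketches the proof. Appendix A contains the full proofs.

## 1.1 Orthogonal Recurrent Arithmetic Circuits

A RAC with $L$ layers and $R$ channels maps encoded inputs $x^t\in\mathbb R^R$ to hidden states
$$h^{t,l}=(W_l\,h^{t-1,l})\odot(V_l\,h^{t,l-1}),\qquad h^{t,0}=x^t,\qquad l\in[L],\tag{1}$$
where $\odot$ is the entrywise product. As in [2], layer $l$ is initialized at $W_l^{-1}\mathbf 1$, and a class score is a linear form in the last state of layer $L$.

We draw the $2L$ matrices $W_l,V_l$ independently from the Haar measure on $O(R)$. They are drawn once and reused at every time-step. The inputs are independent standard Gaussian vectors. The depth $L$ is fixed and $R\to\infty$.

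## 1.2 Signal Propagation in Random Networks

Linear networks with random orthogonal weights have a memory capacity that can scale with the width [6]. Mean field theory treats nonlinear recurrences by first sending the width to infinity [7], and in that limit a RAC never forgets. With shared weights, finite-width effects can appear early. Seleznova [8] shows that they appear after about $\sqrt R$ steps in a linear Gaussian recurrence, and leaves nonlinear recurrences open.

More is known when every step has fresh weights. This includes Lyapunov exponents [9], limit theorems for a number of steps proportional to the width [10, 11], and a random walk description of the log-distance between two trajectories [12]. A cutoff in random feed-forward networks was observed numerically in [13].

We adopt the random walk viewpoint of these works, but must justify it for a nonlinear network that reuses its weights $R\log R$ times. Two further ideas are borrowed. The passage from reflected walks to last passage times comes from queues in series [14]. The use of concentration to control a Haar matrix against all diagonal matrices at once comes from free probability (see [15]). To our knowledge, the forgetting time of random deep RACs has not been determined before, even in order of magnitude.

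# 2 Theoretical Analysis

## 2.1 The Memory Span

We run the same network twice. The two runs read independent Start strings of a fixed length $m\ge1$, ending at time $0$. From time $1$ on they read the same inputs. Let $\theta_l(t)$ be the angle between their states $h^{t,l}$ and $\tilde h^{t,l}$, and set
$$z_l(t)=\sin^2\theta_l(t).$$
If $z_l=1$, layer $l$ represents the two Starts by orthogonal vectors. If $z_l=0$ in all layers, every future score of one run is a constant multiple of the corresponding score of the other. The Start then survives only as a scalar factor, which is what separability means. We define the *memory span* as
$$T_L=\min\{t\ge0:\ z_L(t)\le1/2\}.$$
Normalizing the hidden states at each step would change none of these quantities.

## 2.2 The Memory Span of Shallow and Deep Networks

For independent standard Brownian motions $\mathcal B_1,\dots,\mathcal B_k$, define
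$$\chi_k=\max\Big\{\sum_{j=1}^k\big(\mathcal B_j(u_j)-\mathcal B_j(u_{j-1})\big):\ 0=u_0\le u_1\le\dots\le u_k=k,\ \ u_j\ge j\Big\}.\tag{2}$$
Thus $\chi_1$ is a standard Gaussian. By [16], $\chi_2$ is a standard Gaussian plus the top eigenvalue of an independent $2\times2$ GUE matrix.

**Theorem 1.** *Fix $L$. There are sets $\mathcal G_R$ of weights, with Haar probability tending to $1$, such that the following holds for every sequence of weights in $\mathcal G_R$, with probability taken over the inputs alone. Let $B=O(R\log R)$ be a delay.*

1. *For $L=1$, both $T_1/R$ and $R/T_1$ are bounded in probability. Moreover, $z_1(B)$ tends in probability to $1$ if $B/R\to0$, and to $0$ if $B/R\to\infty$.*

2. *For $L\ge2$,*
$$\frac{T_L-\frac{L-1}2R\log R}{R\sqrt{\log R}}\longrightarrow\chi_{L-1}\quad\text{in distribution.}$$
*Moreover, if*
$$\frac{B-\frac{L-1}2R\log R}{R\sqrt{\log R}}\longrightarrow c\in[-\infty,\infty],\tag{3}$$
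*then $z_L(B)$ converges in distribution to the indicator of $\{\chi_{L-1}>c\}$.*

The theorem gives a typical-case version of the hypothesis tested in [2], that a parameter budget is better spent on layers than on channels. With $P$ parameters, a shallow network remembers for order $\sqrt P$ steps and a depth-two network for order $\sqrt P\log P$ steps. The theorem also limits the advantage, since a shallow network of width $R'\gg R\log R$ outlasts a deep one of width $R$.

Forgetting in a deep network is abrupt. Even at a delay inside the transition window, the two top states are either nearly orthogonal or nearly parallel, with probability tending to one.

*Proof sketch.* One time-step sends $\cos\theta_l$ to approximately $\prod_{j\le l}\cos\theta_j$. The finite-width correction makes $\log z_l$ a random walk with drift $-2/R$ and variance $8(1-z_l)/R$ per step. For $L=1$ this gives the time scale $R$.

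In a deep network, each step also adds about $(1-z_l)z_{l-1}$ to $z_l$. This inflow beats the drift when $z_{l-1}\gg z_l/R$ and is negligible when $z_{l-1}\ll z_l/R$. Hence $\log z_l$ is reflected upward from the barrier $\min\{0,\log z_{l-1}+\log R\}$. Layer $l$ is released when $\log z_{l-1}$ has fallen by $\log R$, which takes $\frac12R\log R$ steps. Iterating the reflection gives (2).

The main difficulty is that the states depend on the weights, and a resulting bias of order $1/R$ per step would change the answer. A state has only $O(R)$ coordinates, so we can prove estimates that hold for all delocalized states at once. Averaging over one input bounds the bias by about $R^{-1/2}$, which is too weak. Averaging over two consecutive inputs reduces it to about $R^{-5/4}$. ∎

## 2.3 Distance from Separability After a Delay

We now return to the separation rank. Let the input consist of a Start $\mathbf s$, a delay string $\mathbf d$ of length $B$, and an End $\mathbf e$ of fixed length $m'\ge1$. Let $y(\mathbf s,\mathbf d,\mathbf e)=o^\top h^{B+m',L}$, where $o$ is an independent standard Gaussian vector. For fixed $o$ and $\mathbf d$, put
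$$\bar y(\mathbf s,\mathbf e)=y(\mathbf s,\mathbf d,\mathbf e)\big/\big(\mathbb E_{\mathbf e}\,y(\mathbf s,\mathbf d,\mathbf e)^2\big)^{1/2}.$$
This normalization gives all Starts equal weight and preserves the separation rank. The function $\bar y$ has Gaussian $L^2$ norm $1$. Let $\operatorname{dist}_k$ be its $L^2$ distance from the functions of separation rank at most $k$. For $k=1$, this is the notion of distance from separability used in [17].

**Corollary 1.** *In the setting of Theorem 1, let $L\ge2$. If $c=-\infty$, then $\operatorname{dist}_k\to1$ in probability for every fixed $k$. If $c=+\infty$, then $\operatorname{dist}_1\to0$ in probability. For $L=1$, the same conclusions hold when $B/R\to0$ and $B/R\to\infty$, respectively.*

# 3 Conclusion

We determined how long a random orthogonal RAC remembers, including the leading constant and the law of the fluctuations at every fixed depth $L\ge2$. Depth helps because each layer amplifies what remains of the Start in the layer below by a factor of about $R$, while that remainder decays at rate $2/R$.

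The results concern Haar weights and Gaussian inputs. They do not bound the memory of trained or specially designed weights. Discrete alphabets, and depth growing with the width, remain open.

# Appendix A Deferred Proofs

Appendix A.1 states two properties of typical weights, which are proved in Appendix A.6. Appendix A.2 analyzes one time-step. Appendices A.3 and A.4 prove Theorem 1, and Appendix A.5 proves Corollary 1.

## A.1 Notation and Typical Weights

Put $\lambda=\log R$ and $N=R\lambda/2$. Times range over $[0,s_0N]$, where $s_0>L$ is a constant with $B\le s_0N$. We omit the rounding of times to integers. The letter $C$ denotes constants independent of $R$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|$ for the operator norm. Products of vectors are entrywise, and
$$\langle v\rangle=\tfrac1R\textstyle\sum_iv_i,\qquad\langle v,v'\rangle=\langle vv'\rangle,\qquad v^\circ=v-\langle v\rangle\mathbf 1,\qquad\tau(X)=\tfrac1R\operatorname{tr}X.$$
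The diagonal of $X$ is $\operatorname{dg}X$, and $D(v)$ is the diagonal matrix with diagonal $v$.

We write $F\prec\psi$, or $F=O_\prec(\psi)$, if $|F|\le\lambda^C\psi$ for large $R$. If $F$ depends on the inputs, this is required *with overwhelming probability* (w.o.p.), meaning outside an event of probability smaller than every power of $1/R$.

Unless stated otherwise, $\mathbb E$ is over the inputs. We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. We also use hypercontractivity [18], which gives $F\prec(\mathbb EF^2)^{1/2}$ for Gaussian polynomials of bounded degree. The polynomials below have moments bounded by powers of $R$, so exceptional events can be ignored in their expectations.

A *configuration* is a family $a=(a_l^\alpha)$ of vectors in $\mathbb R^R$, with $l\in[L]$ and $\alpha\in\{0,1\}$. It is *flat* if $|a_l^\alpha|_\infty\le K_l$, where $K_l=\lambda^3\prod_{j<l}K_j$. For a word $\omega\in\{0,1\}^l$ and a vector $f$ indexed by such words, set
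$$P_\omega=D(a_l^{\omega_l})V_l\cdots D(a_1^{\omega_1})V_1,\qquad P_f=\sum_\omega f_\omega P_\omega ,$$
with $P_\emptyset=I$. For words $\omega,\omega'$ of length $l-1$, set
$$\Sigma_l^{\omega\omega'}(a)=V_lP_\omega P_{\omega'}^\top V_l^\top,\qquad
\zeta_l^{\alpha\beta\omega\omega'}(a)=\big\langle a_l^\alpha a_l^\beta,\ (\operatorname{dg}\Sigma_l^{\omega\omega'})^\circ\big\rangle .$$
A statement about $\zeta$ without indices refers to all choices of indices.

An *image* of $a$ is a Gaussian configuration $A_l^\alpha=W_lP_{f_l^\alpha}\,x$, where $x\sim\mathcal N(0,I)$ and the vectors $f_l^\alpha$ have entries in $[-1,1]$.

**Lemma 1.** *With probability tending to $1$, all entries of the weight matrices are at most $\lambda R^{-1/2}$ in absolute value, and the following holds. Let $U$ be a weight matrix or its transpose. Let $X,Z,Z'$ be products of at most $8L$ factors, each being another weight matrix, its transpose, or an arbitrary diagonal matrix with entries $\prec1$. Then:*

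*(a) $|\operatorname{dg}(ZUXU^\top Z')-\tau(X)\operatorname{dg}(ZZ')|\prec1$.*

*(b) If $\Sigma=UXU^\top$ is symmetric, $|\varphi|_\infty,|\varphi'|_\infty\prec1$ and $\langle\varphi\rangle=0$, then*
$$\tau\big(D(\varphi)\Sigma D(\varphi')\Sigma\big)=\tau(X)^2\langle\varphi,\varphi'\rangle+O_\prec(R^{-1/2}).$$

**Lemma 2.** *With probability tending to $1$ over the weights, every image $A$ of every flat configuration satisfies*
$$\mathbb E\,\zeta(A)\prec R^{-5/4},\qquad\operatorname{Var}\zeta(A)\prec R^{-2}.$$

Let $\mathcal G_R$ be the set of weights satisfying both lemmas. Until Appendix A.6, the weights are fixed in $\mathcal G_R$. The lemmas are uniform, so they apply to configurations that depend on the weights.

## A.2 A Single Time-Step

Let $\mathcal F_t$ be generated by the inputs of both runs up to time $t$. The *state* at time $t$ consists of the angles $\theta_l\in(0,\pi)$ and a configuration $a$. Here $a_l^0,a_l^1$ are orthonormal for $\langle\cdot,\cdot\rangle$ and, up to positive factors,
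$$W_lh^{t,l}=a_l^0,\qquad W_l\tilde h^{t,l}=\cos\theta_l\,a_l^0+\sin\theta_l\,a_l^1 .$$
We call the state flat if it is well defined and $a$ is flat.

Let $x=x^{t+1}$. By (1), up to positive factors, $h^{t+1,l}=P_{f_l^0}x$ and $\tilde h^{t+1,l}=P_{\tilde f_l}x$, where
$$f_l^0=(1,0)^{\otimes l},\qquad\tilde f_l=\bigotimes_{j\le l}(\cos\theta_j,\sin\theta_j)=\cos\Theta_l\,f_l^0+\sin\Theta_l\,f_l^1 .$$
The last equality defines $\Theta_l\in(0,\pi)$ and a unit vector $f_l^1\perp f_l^0$. With $w_l=1-\prod_{j<l}(1-z_j)$, we have
$$\cos\Theta_l=\prod_{j\le l}\cos\theta_j,\qquad\sin^2\Theta_l=z_l+(1-z_l)w_l .\tag{4}$$
The next configuration $a'$ is obtained from the image $A_l^\alpha=W_lP_{f_l^\alpha}x$ by Gram–Schmidt in each layer.

**Claim 1.** *W.o.p. the state at time $0$ is flat and $1-z_l(0)\prec1/R$. Given a flat state at time $t$, w.o.p.:*

*(i) The Gram matrix of $(P_\omega x)_{\omega\in\{0,1\}^l}$ for $\langle\cdot,\cdot\rangle$ is $I+O_\prec(R^{-1/2})$, and $\theta_l(t+1)=\Theta_l+O_\prec(R^{-1/2})$.*

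*(ii) The next state is flat.*

*(iii) The fourth-order moments $\langle(a_l'^0)^i(a_l'^1)^{4-i}\rangle$ are within $O_\prec(R^{-1/2})$ of those of two independent standard Gaussians.*

*(iv) $\zeta(a')=\zeta(A)+O_\prec(R^{-3/2})$ and $\zeta(a')\prec1/R$.*

*Proof.* The Gram matrix has mean $\Gamma_l[\omega,\omega']=\tau(P_\omega P_{\omega'}^\top)$, and its entries have variance $\prec1/R$. By definition,
$$\Gamma_l[\omega\alpha,\omega'\beta]=\langle a_l^\alpha,a_l^\beta\rangle\,\Gamma_{l-1}[\omega,\omega']+\zeta_l^{\alpha\beta\omega\omega'}(a).\tag{5}$$
Lemma 1(a) gives $\zeta(a)\prec R^{-1/2}$, and (i) follows. In particular, Gram–Schmidt acts on $(A_l^0,A_l^1)$ by a matrix $I+O_\prec(R^{-1/2})$.

Each row of $W_lD(a_l^\alpha)$ has norm at most $\lambda$, because $|a_l^\alpha|=\sqrt R$. Each row of $W_lP_\omega$ therefore has norm at most $\lambda\prod_{j<l}K_j$. Hence $|W_lP_\omega x|_\infty\le K_l/\lambda$ w.o.p., which gives (ii).

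By Lemma 1(a) with $U=W_l$, the vector $\mathbb E[A_l^\alpha A_l^\beta]$ is within Euclidean distance $O_\prec(1)$ of $\delta_{\alpha\beta}\mathbf 1$. Wick's formula then gives the required means for the empirical fourth moments of $(A_l^0,A_l^1)$. Their variances are $\prec1/R$ by the Poincaré inequality. This proves (iii).

Lemma 2 gives $\zeta(A)\prec1/R$. Expanding $\zeta(a')$ by multilinearity gives (iv).

During the Start, take $a_l^0,a_l^1$ to be the normalized vectors $W_lh^{t,l},W_l\tilde h^{t,l}$, both initially $\mathbf 1$. By (5), the diagonal entries of $\Gamma_l$ are still $1+O_\prec(R^{-1/2})$, so the row bound again preserves flatness. At the last Start step the two inputs are independent, so the two new vectors have inner product $\prec R^{-1/2}$. Their entries are at most $K_l/\lambda$, so Gram–Schmidt gives the assertion for time $0$. ∎

Define
$$Y_l=\log z_l,\qquad S_l=\log\Big(1+\frac{(1-z_l)w_l}{z_l}\Big)\ge0,\qquad\varepsilon_l=\min\Big\{1,\sqrt{w_l/z_l}\Big\}.$$

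**Claim 2.** *There are martingales $M_l$, starting at $0$ and with increments surely $\prec R^{-1/2}$, such that the following holds w.o.p. at all times. With $X_l(t)=-2t/R+M_l(t)$,*
$$Y_l(t)=X_l(t)+\sum_{0\le u<t}\big(S_l(u)+O_\prec(\varepsilon_l(u)/R)\big)+O_\prec(R^{-1/4}).\tag{6}$$
*For $t\ge1$ and $j\le l$, the increments from $t$ to $t+1$ satisfy*
$$R\,\mathbb E[\Delta M_j\Delta M_l\mid\mathcal F_t]=8(1-z_l(t))\,\delta_{jl}+O_\prec(R^{-1/2}+\varepsilon_l(t)).\tag{7}$$

*Proof.* Fix $l$ and a flat state, and drop the index $l$ where possible. Write the Gram matrix of $(A^0,A^1)$ as
$$\begin{pmatrix}1+\mu+p&q\\q&1+\mu-p\end{pmatrix},\qquad\text{and put }r=p\cos2\Theta+q\sin2\Theta .$$
The new angle is the angle between $A^0$ and $\cos\Theta\,A^0+\sin\Theta\,A^1$. By (4), $Y_l(t+1)-Y_l(t)=S_l(t)+\xi$, where
$$\begin{aligned}\xi&=\log\frac{(1+\mu)^2-p^2-q^2}{(1+\mu+p)(1+\mu+r)}\\&=-(p+r)+\mu(p+r)-p^2-q^2+\tfrac12(p^2+r^2)+O_\prec(R^{-3/2}).\end{aligned}\tag{8}$$
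Replace $\xi$ by $0$ if the state is not flat or Claim 1(i) fails, and let $\Delta M_l=\xi-\mathbb E[\xi\mid\mathcal F_t]$. At $t=0$, the conditional mean of $\xi$ is absorbed in the error term of (6). For $t\ge1$ we may assume that the current configuration satisfies (iii) and $\zeta(a)\prec1/R$. Then (5) gives $\Gamma_l=I+O_\prec(1/R)$. All moments below are conditional on $\mathcal F_t$.

*Reduction to a single word.* Let $f^*=\pm(1,0)^{\otimes(l-1)}\otimes(0,1)$, with the sign of $\prod_{j<l}\cos\theta_j$. Then $f^1\cdot f^*\ge0$ and $1-(f^1\cdot f^*)^2=w/\sin^2\Theta$, so $|f^1-f^*|\le2\varepsilon$. Define $p_*,q_*,\mu_*$ with $f^*$ in place of $f^1$. They differ from $p,q,\mu$ by $O_\prec(\varepsilon R^{-1/2})$, and the means differ by $O_\prec(\varepsilon/R)$.

*Second moments.* Let $P=P_{0\cdots0}$, for the word of length $l-1$, and let $g=V_lPx$, with covariance $\Sigma$. The variables $p_*,q_*,1+\mu_*$ equal $\langle\varphi,g^2\rangle$ for
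$$\varphi=\tfrac12\big((a^0)^2-(a^1)^2\big),\qquad\pm a^0a^1,\qquad\tfrac12\big((a^0)^2+(a^1)^2\big),$$
respectively. The first two vectors have average zero. Since
$$\operatorname{Cov}\big(\langle\varphi,g^2\rangle,\langle\varphi',g^2\rangle\big)=\tfrac2R\,\tau\big(D(\varphi)\Sigma D(\varphi')\Sigma\big),$$
Lemma 1(b) and (iii) give, up to errors $O_\prec(R^{-3/2})$,
$$\mathbb Ep_*^2=\mathbb Eq_*^2=2/R,\qquad\mathbb Ep_*q_*=\mathbb E\mu_*p_*=\mathbb E\mu_*q_*=0.$$
So, up to $O_\prec(R^{-3/2}+\varepsilon/R)$, the quadratic terms of (8) have mean $-2/R$, and $p+r$ has variance $8\cos^2\Theta/R$. As $\cos^2\Theta=(1-z)(1-w)$, this proves (7) for $j=l$.

For $j<l$, the linear term of (8) in layer $j$ is a bounded linear combination of forms $x^\top Xx/R$, with $X=P_\omega^\top P_{\omega'}+P_{\omega'}^\top P_\omega$ not involving $V_l$. The covariance of such a form with $p_*$ or $q_*$ is $\frac2R\tau(D(\varphi)V_lPXP^\top V_l^\top)$. This is $\prec R^{-3/2}$ by Lemma 1(a), since $\langle\varphi\rangle=0$. This completes (7).

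*The linear term.* Write $\zeta^{\alpha\beta}$ for $\zeta_l^{\alpha\beta\omega\omega}(a)$ with $\omega=0\cdots0$. By (4), $\cos2\Theta=\cos2\theta_l+O(\varepsilon)$ and $\pm\sin2\Theta=\sin2\theta_l+O(\varepsilon)$, with the sign of $f^*$. Hence (5) gives $\mathbb E(p+r)=\eta(t)+O_\prec(\varepsilon/R)$, where
$$\eta(t)=\tfrac12(1+\cos2\theta_l)(\zeta^{00}-\zeta^{11})+\sin2\theta_l\;\zeta^{01}.$$

Now apply Claim 1(i) and (iv) to the step from $t-1$ to $t$. Up to $O_\prec(R^{-3/2})$, $\eta(t)$ is a combination of the variables $\zeta(A)$ of that step, with bounded $\mathcal F_{t-1}$-measurable coefficients. Set $\eta(t)$ to $0$ on the exceptional events. Lemma 2 gives $\eta(t)\prec1/R$ and $\mathbb E[\eta(t)\mid\mathcal F_{t-1}]\prec R^{-5/4}$. There are $O(R\lambda)$ steps, so by Azuma's inequality all partial sums of $\eta$ are $\prec R^{-1/4}$. This proves (6). ∎

## A.3 The Memory Span of Shallow RACs

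In the first layer $S_1=\varepsilon_1=0$. Claim 2 and Doob's inequality give
$$\max_{t\le B}\big|Y_1(t)+2t/R\big|=O_P\big(\sqrt{B/R}\big)+o_P(1).\tag{9}$$
Taking $B/R$ small, and then large, proves part 1 of Theorem 1. ∎

## A.4 The Memory Span of Deep RACs

By (6), Azuma's inequality and the AM–GM inequality, there is $J_1=\lambda^C$ such that w.o.p., for all $l$ and all $t'\le t$,
$$\Big|Y_l(t)-Y_l(t')-\sum_{t'\le u<t}S_l(u)\Big|\le\frac1\lambda+J_1\frac{t-t'}R .\tag{10}$$
Put $J_l=\lambda^{l-1}J_1$. We first show that each layer holds up the one above it.

**Claim 3.** *W.o.p., for all $l\ge2$ and all $t$:*

*(i) $z_l(t)\ge e^{-2}\min\{1,\,Rz_{l-1}(t)/J_l\}$ and $z_{l-1}(t)\le w_l(t)\le Cz_{l-1}(t)$.*

*(ii) If $Y_{l-1}(u)+\lambda\ge\lambda^{1/4}$ for all $u\le t$, then $Y_l(t)\ge-3/\lambda$.*

*Proof.* (i) We use induction on $l$. The statement for the lower layers gives $z_{j-1}\le e^2z_j$ for $2\le j<l$, and hence the bounds on $w_l$. It also gives $S_{l-1}\le CJ_{l-1}/R$ whenever $Y_{l-1}<-2$ (recall that $S_1=0$).

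Let $b=\min\{-1,\,Y_{l-1}+\log(R/J_l)\}$. For $t'\le t$ we have
$$b(t)-b(t')\le1/\lambda+CJ_{l-1}(t-t')/R.$$
This is trivial if $b(t')=-1$. Otherwise, apply (10) to layer $l-1$ from $t'$ until $b$ first equals $-1$, or until $t$ if that comes sooner.

Whenever $Y_l<b$, we have $1-z_l\ge1/2$ and $w_l/z_l\ge J_l/R$, so $S_l\ge J_l/(4R)$. Suppose $Y_l(t)<b(t)$, and let $t'$ be the last earlier time with $Y_l\ge b$. Such a time exists because $Y_l(0)\ge-1$. Then
$$Y_l(t)-b(t)\ge(t-t'-1)\frac{J_l}{4R}-\frac2\lambda-CJ_{l-1}\frac{t-t'}R\ge-1,$$
which proves (i).

(ii) At times up to $t$ with $Y_l<-1/\lambda$, we have $S_l\ge\log\big(1+e^{\lambda^{1/4}}/(2\lambda R)\big)\ge J_1/R$. Apply (10) from the last time at which $Y_l\ge-1/\lambda$. ∎

Let $t_1=0$ and $t_l=(l-\frac32)N$ for $l\ge2$. Define the barrier $\beta_l=\min\{0,\,Y_{l-1}+\lambda\}$.

**Claim 4.** *For each $l$, in probability and uniformly in $s\in[0,s_0]$,*
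$$Y_l(sN)/\lambda\longrightarrow-(s-l+1)_+ .\tag{11}$$
*For $l\ge2$, with probability tending to $1$, all $t\ge t_l$ satisfy $\varepsilon_l(t)\le R^{-1/5}$ and*
$$Y_l(t)=\max_{t_l\le u\le t}\big[\beta_l(u)+X_l(t)-X_l(u)\big]+O(\log\lambda).\tag{12}$$

*Proof.* For $l=1$, (11) follows from (9). Assume (11) for $l-1$. With probability tending to $1$, we then have $\beta_l(t_l)=0$, and $z_{l-1}\le R^{-1/2+o(1)}$ from time $t_l$ on. Claim 3(i) gives $\varepsilon_l^2\le C\max\{z_{l-1},J_l/R\}$, which proves the bound on $\varepsilon_l$. So for $t_l\le u\le t$, (6) becomes
$$Y_l(t)=Y_l(u)+X_l(t)-X_l(u)+\sum_{u\le v<t}S_l(v)+o(1).\tag{13}$$
The lower bound in (12) follows, since $S_l\ge0$ and $Y_l\ge\beta_l-O(\log\lambda)$ by Claim 3(i).

For the upper bound, let $u$ be the last time in $[t_l,t]$ with $Y_l\le\beta_l+\log\lambda$. The time $t_l$ qualifies, and we may assume $u<t$. At times in $(u,t]$ we have $\beta_l<0$ and $z_l>\lambda Rz_{l-1}$, so $S_l\le C/(\lambda R)$. These terms contribute $O(1)$ to (13). At time $u$ itself,
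$$Y_l+S_l\le\log(z_l+w_l)\le\beta_l+\log\lambda+O(1).$$
This proves (12).

By (7), the predictable variation of $M_l$ after time $t_l$ is $O_P(\lambda)$. Hence $M_l(t)-M_l(t_l)=O_P(\sqrt\lambda)$ uniformly in $t\ge t_l$. Also $\beta_l(sN)/\lambda\to-(s-l+1)_+$. Substituting in (12) gives (11) after time $t_l$. Before that time, Claim 3(i) gives $Y_l\ge-2$. ∎

We can now identify the fluctuations. Define
$$\mathcal B_l^R(s)=\frac{M_l(\max\{sN,t_l\})-M_l(t_l)}{2\sqrt\lambda},\qquad H_l^R(s)=\frac{Y_l(sN)+\lambda(s-l+1)}{2\sqrt\lambda}.$$
By (11) and Claim 3(ii), $z_l(sN)$ tends to $1$ for $s<l-1$ and to $0$ for $s>l-1$. By (7), the predictable covariation of $\mathcal B_j^R$ and $\mathcal B_l^R$ therefore tends in probability to $\delta_{jl}(s-l+1)_+$.

The martingale central limit theorem [19, Theorem 7.1.4] states that martingales with uniformly vanishing jumps, whose predictable covariations converge to a continuous deterministic limit, converge to the Gaussian martingale with that covariation. Thus the $\mathcal B_l^R$ converge jointly to independent Brownian motions $\mathcal B_l$, with $\mathcal B_l$ started at time $l-1$. By Skorokhod's representation theorem, we may assume that this convergence and (11) hold uniformly and almost surely, and that the events of Claims 3 and 4 hold for all large $R$.

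By (6), $H_1^R\to H_1:=\mathcal B_1$. For $l\ge2$, (12) reads
$$H_l^R(s)=\max_{l-\frac32\le u\le s}\Big[\min\Big\{\tfrac{\sqrt\lambda}2(u-l+1),\,H_{l-1}^R(u)\Big\}+\mathcal B_l^R(s)-\mathcal B_l^R(u)\Big]+o(1).\tag{14}$$
By induction, $H_l^R$ converges uniformly on compact subsets of $(l-1,s_0]$ to
$$H_l(s)=\max_{l-1\le u\le s}\big[H_{l-1}(u)+\mathcal B_l(s)-\mathcal B_l(u)\big].$$
Unrolling this recursion shows that $\chi:=H_{L-1}(L-1)$ has the law of $\chi_{L-1}$. It has no atoms, being $\mathcal B_1(1)$ plus an independent variable.

Let $s_R=B/N$. Condition (3) says that $c_R:=\frac{\sqrt\lambda}2(s_R-L+1)$ tends to $c$. There are two cases.

- **Suppose $\chi<c$.** By (14), $H_L^R(s_R)$ tends to $\chi$ if $c$ is finite, and is bounded above if $c=\infty$. Hence $Y_L(B)=2\sqrt\lambda\,(H_L^R(s_R)-c_R)\to-\infty$. So $z_L(B)\to0$, and $T_L\le B$ for large $R$.

- **Suppose $\chi>c$.** We have
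$$\frac{Y_{L-1}(uN)+\lambda}{2\sqrt\lambda}=H_{L-1}^R(u)-\frac{\sqrt\lambda}2(u-L+1).$$
Its minimum over $u\le s_R$ has lower limit at least $\chi-c>0$. Here we use (11) for $u\le L-\frac32$, and the convergence of $H_{L-1}^R$ for larger $u$. By Claim 3(ii), $Y_L\ge-3/\lambda$ at all times up to $B$. So $z_L(B)\to1$, and $T_L>B$ for large $R$.

Both assertions of part 2 follow. ∎

## A.5 Proof of Corollary 1

Let $\nu_1\ge\nu_2\ge\dots$ be the singular values of the kernel $\bar y$, and let $\mathcal K(\mathbf s,\tilde{\mathbf s})=\mathbb E_{\mathbf e}[\bar y(\mathbf s,\mathbf e)\bar y(\tilde{\mathbf s},\mathbf e)]$. Then
$$\sum_i\nu_i^2=1,\qquad\sum_i\nu_i^4=\mathbb E_{\mathbf s,\tilde{\mathbf s}}\,\mathcal K^2,\qquad\operatorname{dist}_k^2=1-\sum_{i\le k}\nu_i^2 .$$
Hence $\operatorname{dist}_k^2\ge1-(k\,\mathbb E\mathcal K^2)^{1/2}$ and $\operatorname{dist}_1^2\le1-\mathbb E\mathcal K^2$. Since $|\mathcal K|\le1$, it suffices to show that $|\mathcal K|$ tends in probability to $0$ in the first case and to $1$ in the second.

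Condition on a flat state at time $B$, and rescale all hidden vectors so that $\langle h^2\rangle=1$. By homogeneity, this leaves $\bar y$ unchanged. Apply Claim 1 and (4) to the $m'$ remaining steps. W.o.p. the final top states $h,\tilde h$ satisfy
$$\langle h^2\rangle,\langle\tilde h^2\rangle=1+o(1),\qquad\langle h,\tilde h\rangle=\rho+o(1),\qquad\rho=\prod_l\cos^{n_l}\theta_l(B),$$
for fixed positive integers $n_l$.

Both $h$ and $\tilde h$ are linear in the last input, through matrices of operator norm $\prec1$. So $\|\mathbb E_{\mathbf e}h\tilde h^\top\|\prec1$, and $R^{-1}o^\top\mathbb E_{\mathbf e}[h\tilde h^\top]o$ has mean $\rho+o(1)$ and variance $\prec1/R$ over $o$. The same argument applies to the two normalizing factors. Therefore $\mathcal K=\rho+o_P(1)$.

If $z_L(B)\to1$, then $\rho\to0$. If $z_L(B)\to0$, then Claim 3(i) gives $z_l(B)\to0$ for all $l$, so $|\rho|\to1$. Theorem 1 completes the proof. ∎

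## A.6 Technical Lemmas

Both lemmas of Appendix A.1 rest on the following uniform concentration bound.

**Lemma 3.** *Let $U$ be Haar distributed on $O(R)$, and let $\kappa$ range over a subset of $[-R,R]^{CR}$. Suppose $F(U,\kappa)$ is $R^C$-Lipschitz in $\kappa$ and $\Lambda$-Lipschitz in $U$ for the Frobenius norm, with $\Lambda\ge R^{-C}$. For large $R$, with probability at least $1-e^{-R}$,*
$$\sup_\kappa|F(U,\kappa)-\mathbb E_UF(U,\kappa)|\le\lambda\Lambda .$$

*Proof.* On each component of $O(R)$, a $\Lambda$-Lipschitz function deviates from its mean by more than $u\Lambda$ with probability at most $2e^{-(R-2)u^2/24}$ [20, Theorem 5.17]. The two means differ by at most $2\Lambda$, as is seen by negating a column. Take $u=\lambda/2$ and a union bound over a $\Lambda R^{-C}$-net of parameters, which has size $e^{O(R\lambda)}$. ∎

In each application below, $F$ is a polynomial in $\kappa$, or the norm of one, with bounded degree and coefficients at most $R^C$. The condition on $\kappa$ is therefore automatic.

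**Proof of Lemma 1.** The entry bound is the usual tail bound for a coordinate of a uniform unit vector. By homogeneity, we may assume that $\varphi,\varphi'$ and the diagonal factors have entries in $[-1,1]$. These entries form the parameter $\kappa$. Condition on all weights except $U$.

Every entry of $UXU^\top-\tau(X)I$ has Haar second moment $O(1/R)$. Off the diagonal, this follows from exchangeability within a row. On the diagonal, it is the variance of a quadratic form on the sphere. By invariance, the same bound holds for $v^\top(UXU^\top-\tau(X)I)v'$ whenever $|v|,|v'|\le1$. The left side of (a) thus has Haar mean $O(1)$, and it is $O(1)$-Lipschitz in $U$.

The left side of (b) equals $\frac1R\sum_{i,k}\varphi_i\varphi'_k\Sigma_{ik}^2$. Since $\langle\varphi\rangle=0$, its Haar mean is
$$(\mathbb E_U\Sigma_{11}^2-\mathbb E_U\Sigma_{12}^2)\langle\varphi,\varphi'\rangle=\tau(X)^2\langle\varphi,\varphi'\rangle+O(1/R).$$
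It is $O(R^{-1/2})$-Lipschitz in $U$. Lemma 3 gives both statements. ∎

**Proof of Lemma 2.** The flat configuration and the vectors $f_j^\alpha$ form the parameter $\kappa$. For fixed $\kappa$, each $A_j^\alpha$ has the form $W_jQx$, where $\|Q\|\prec1$ and $Q$ involves none of $W_1,\dots,W_L$. In particular $|A_j^\alpha|_\infty\prec1$, and the derivative of $A_j^\alpha$ along a unit direction in $x$ has Euclidean norm $\prec1$.

Fix $\omega,\omega'$, and put $b_j=A_j^{\omega_j}$ and $b_j'=A_j^{\omega'_j}$. The matrix $\Sigma_l=\Sigma_l^{\omega\omega'}(A)$ is given by
$$\Sigma_1=I,\qquad\Sigma_j=V_jD(b_{j-1})\,\Sigma_{j-1}\,D(b'_{j-1})V_j^\top .$$
Among the hidden matrices, $\Sigma_j$ involves only $W_1,\dots,W_{j-1}$. Let $\sigma_j=\operatorname{dg}\Sigma_j$. Then $\sigma_1^\circ=0$, and $|\sigma_j^\circ|\prec1$ by Lemma 1(a).

Whenever we apply Lemma 3 to some $W_j$, we condition on the $V$'s and on $W_1,\dots,W_{j-1}$. The estimates used as hypotheses involve only these matrices. All bounds are uniform in $\kappa$.

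*Step 1: second derivatives.* Write $\Sigma_j$ as a product, and let $\Pi$ be the part preceding one of its diagonal factors. We show by induction on the length of $\Pi$ that $|\Pi|_\infty\prec R^{-1/2}$. This holds for $\Pi=V_j$. Any longer prefix has the form $V_jD(b_{j-1})Z$, where $\|Z\|\prec1$ and $Z$ does not involve $W_{j-1}$.

A directional derivative of $\Pi_{ik}$ is a sum of terms $e_i^\top\Pi'D(\dot b)Z'e_k$, with $\Pi'$ a shorter prefix, $|\dot b|\prec1$ and $\|Z'\|\prec1$. Each term is $\prec R^{-1/2}$, so $\operatorname{Var}\Pi_{ik}\prec1/R$.

For the mean, write $\Pi_{ik}=v^\top W_{j-1}Qx$, where $v=(V_j^\top e_i)\odot(Ze_k)$ satisfies $|v|\prec R^{-1/2}$. Then $\mathbb E\Pi_{ik}=\operatorname{tr}(W_{j-1}Q\,\mathbb E[xv^\top])$ has Haar mean zero in $W_{j-1}$. By Bessel's inequality, its Lipschitz constant is at most $\|Q\|(\mathbb E|v|^2)^{1/2}\prec R^{-1/2}$. Lemma 3 and hypercontractivity complete the induction.

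Suffixes obey the same bound, by transposition. A second directional derivative of $(\Sigma_j)_{ik}$ is a sum of terms $e_i^\top\Pi D(\dot b)ZD(\dot b')\Pi'e_k$, with $\Pi$ a prefix and $\Pi'$ a suffix. Hence
$$\|\nabla^2(\Sigma_j)_{ik}\|\prec1/R.\tag{15}$$

*Step 2: averaging over one hidden matrix.* Let $W$ be a hidden matrix, and let $b=WQx$ and $b'=WQ'x$ with $Q,Q'$ as above. Let $F(x)$ be a polynomial matrix that does not involve $W$, and put $\mathcal H_{ik}=\|\mathbb E\nabla^2F_{ik}\|$. Suppose that
$$|\mathbb EF|+|\mathcal H\mathbf 1|+|\mathcal H^\top\mathbf 1|\prec\Lambda$$
uniformly in the parameters. We claim that
$$\mathbb E[b^\top Fb']=\mathbb E\big[\langle Qx,Q'x\rangle\operatorname{tr}F\big]+O_\prec(\Lambda).\tag{16}$$

The first term on the right is the Haar mean of the left side. The derivative of the left side with respect to $W$, in a direction $\dot W$, is $\mathbb E[(\dot WQx)^\top F\,WQ'x]$ plus a symmetric term. Let $v_i$ and $v'_k$ be the rows of $\dot WQ$ and $WQ'$. Two Gaussian integrations by parts turn this expression into
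$$\sum_{i,k}(\dot WQQ'^\top W^\top)_{ik}\,\mathbb EF_{ik}+\sum_{i,k}v_i^\top(\mathbb E\nabla^2F_{ik})\,v'_k .$$
For $\|W\|\le1$ we have $|v_k'|\prec1$ and $\sum_i|v_i|^2\prec|\dot W|^2$. The two sums are therefore $\prec|\dot W|\,|\mathbb EF|$ and $\prec|\dot W|\,|\mathcal H\mathbf 1|$. The set $\{\|W\|\le1\}$ is convex, so the Lipschitz constant is $\prec\Lambda$. Lemma 3 gives (16).

*Step 3: the mean of $\Sigma_j$.* Let $j\ge2$. For a test matrix $X$, put $\Xi=V_j^\top XV_j$. Then
$$\operatorname{tr}(X^\top\Sigma_j)=b_{j-1}^\top Fb'_{j-1},\qquad F=\Xi\odot\Sigma_{j-1}.$$
By (15), $|\mathcal H\mathbf 1|+|\mathcal H^\top\mathbf 1|\prec R^{-1/2}|\Xi|$. Also $\operatorname{tr}F=\langle\sigma_{j-1}\rangle\operatorname{tr}X+O_\prec(|\operatorname{dg}\Xi|)$. Put $\gamma_j=\mathbb E[\langle b_{j-1},b'_{j-1}\rangle\langle\sigma_{j-1}\rangle]\prec1$ and $\gamma_1=1$. By (16),
$$\mathbb E\operatorname{tr}(X^\top\Sigma_j)=\gamma_j\operatorname{tr}X+O_\prec(\Lambda)\tag{17}$$
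whenever $|\operatorname{dg}\Xi|+|\Xi\odot\mathbb E\Sigma_{j-1}|+R^{-1/2}|\Xi|\prec\Lambda$. We use this twice.

First take $X=e_ie_k^\top$. Then $|\Xi|=1$ and $|\Xi|_\infty\prec1/R$, while $|\mathbb E\Sigma_{j-1}|\prec\sqrt R$. So $\Lambda=R^{-1/2}$ is admissible, and
$$|\mathbb E\Sigma_j-\gamma_jI|_\infty\prec R^{-1/2}.\tag{18}$$

Next take $X=D(\psi^\circ)$, adding $\psi\in[-1,1]^R$ to the parameters. Then $|\Xi|\le\sqrt R$, and $|\operatorname{dg}\Xi|\prec1$ by Lemma 1(a). By (18) for $j-1$, also $|\Xi\odot\mathbb E\Sigma_{j-1}|\prec1$. So (17) gives $\psi^\top\mathbb E\sigma_j^\circ\prec1$ for all $\psi$, which says that $\mathbb E\sigma_j^\circ$ has $\ell^1$ norm $\prec1$. Its entries are $\prec R^{-1/2}$ by (18). Therefore
$$|\mathbb E\sigma_j^\circ|\prec R^{-1/4}.\tag{19}$$

*Step 4: the mean and variance of $\zeta$.* We have $R\,\zeta(A)=(A_l^\alpha)^\top FA_l^\beta$ with $F=D(\sigma_l^\circ)$. This matrix is traceless and does not involve $W_l$. By (15) and (19), (16) applies with $\Lambda=R^{-1/4}$. Hence $\mathbb E\zeta(A)\prec R^{-5/4}$.

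For the variance, write $R\,\zeta(A)=\operatorname{tr}(D(\varphi^\circ)\Sigma_l)$ with $\varphi=A_l^\alpha A_l^\beta$, and differentiate with respect to each occurrence of a vector $A_j^\gamma$. The occurrence $A_l^\alpha$ gives $A_l^\beta\sigma_l^\circ$, of norm $\prec1$, and similarly for $A_l^\beta$. An occurrence inside $\Sigma_l=V_lZ'D(b)ZV_l^\top$ gives $\operatorname{dg}(ZV_l^\top D(\varphi^\circ)V_lZ')$, of norm $\prec1$ by Lemma 1(a). The chain rule yields $|\nabla\zeta(A)|\prec1/R$, and the Poincaré inequality completes the proof. ∎
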